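# A Short Convergence Proof for Entropy-driven Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedEBA+ is a federated learning method that promotes fairness by giving more weight to clients with high loss. Its main guarantee is a nonconvex convergence rate, derived from a client-drift recursion and a chi-square comparison of weights, with the aggregation weights held fixed. We prove this guarantee with one triangle inequality and one descent step. The constants are explicit, and the chi-square term disappears from both the bound and the step-size condition. We also determine what holds when the weights are recomputed from the local models, as in the algorithm's pseudocode. The stated dependence on the number of clients is then false, even for identical quadratic losses. The rate $O(T^{-1/2})$ in the number of rounds remains true, and we prove it with client sampling included.

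## 1 Introduction

In federated learning (FL), clients take several stochastic gradient steps on their own data, and a server combines the results [2]. The combined model may serve some clients poorly. To reduce this disparity, Wang, Wang, Shi, Karimireddy and Tang [1] introduced FedEBA+, which weights each client by an exponential of its loss.

Their main theorem [1, Theorem 5.1] concerns the method with alignment parameter $\alpha=0$. Take $m$ clients, $K$ local steps and $T$ rounds, with local and global learning rates of order $1/(\sqrt T KL)$ and $\sqrt{Km}$. The theorem asserts that

$$
\min_t \mathbb E|\nabla f(x_t)|^2\le O\!\left(\frac{f^0-f^*+\frac m2\sum_i w_i^2\sigma_L^2}{\sqrt{mKT}}\right)+O\!\left(\frac{5(\sigma_L^2+4K\sigma_G^2)+40K(A^2+1)\chi^2_{w\|p}\sigma_G^2}{2KT}\right). \tag{1}
$$

Here $L$ is the smoothness constant, $\sigma_L$ measures gradient noise, and $A,\sigma_G$ measure heterogeneity. The quantity $\chi^2_{w\|p}=\sum_i(w_i-p_i)^2/p_i$ compares prior weights $w$ with entropy-based weights $p$.

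The statement has two readings. The proof in [1, Appendix H] aggregates all clients with one deterministic vector $w$ and uses $\nabla f=\sum_iw_i\nabla F_i$. The pseudocode samples clients and recomputes the weights in every round. We treat both.

**This note makes the following contributions.**

- **A short proof.** In the setting of the original proof, we obtain (1) without its chi-square term (Theorem 5.1). The whole argument is Appendix C.
- **A counterexample.** With recomputed weights, (1) cannot hold with a constant independent of $m$ (Proposition 5.4).
- **A guarantee for the pseudocode.** If the constants may depend on all problem parameters, (1) asserts the rate $O(T^{-1/2})$. We prove this rate for recomputed weights and sampled clients (Theorem 5.5).

The first result does not depend on the other two.

## 2 Related Work

With fixed weights, the method is FedAvg with two learning rates, and the order of its rate is known [3, 4, 5]. The analysis in [1] follows that of Yang, Fang and Liu [5], with a drift recursion of the kind used in [3, 6]. The closest argument to ours is the FedNova analysis [4], which avoids that recursion by bounding a sum of squared drifts in terms of itself. We borrow this absorption idea and apply it before squaring, to the largest root-mean-square drift.

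Our other ingredients also have precedents. Reddi et al. [6] view a round as one server gradient step. Our descent step is the usual one for biased SGD [7], arranged so that bias and noise may be correlated. Tovmasyan et al. [8, Lemma 7] use the $L^2$ triangle inequality within a recursion for SCAFFOLD. Recent FedAvg analyses such as [9] allow more general noise, through a longer chain of lemmas. Appendix A compares the proofs.

For recomputed weights, the relevant objective is the tilted risk of Li et al. [10]. We use the Moreau envelope as a potential, following Davis and Drusvyatskiy [11]. Pillutla et al. [12] applied this technique to loss-dependent aggregation, and we follow them in averaging the objective over sampled client sets. They assume Lipschitz losses and compute weights at the server model. Here gradients may be unbounded, and the weights depend on the noise in the updates they multiply.

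## 3 Preliminaries and Metrics

**Notations.** Client $i$ has loss $F_i:\mathbb R^d\to\mathbb R$, and $F=(F_1,\dots,F_m)$. The Euclidean norm is $|\cdot|$. We write $\mathbb E_t$ for expectation conditional on the history before round $t$, and

$$\|Z\|=(\mathbb E_t|Z|^2)^{1/2}.$$

Given the local and global learning rates $\eta_L$ and $\eta$, put

$$s=K\eta_L,\qquad h=Ls,\qquad \gamma=\eta s,\qquad \nu=\sigma_L/\sqrt K.$$

**Problem formulation.** For a probability vector $w$, the objective is $f=\sum_iw_iF_i$. The initial model $x_0$ is deterministic, $f^0=f(x_0)$, and $f^*=\inf f>-\infty$.

**Metrics.** We bound the average of $\mathbb E|\nabla f(x_t)|^2$ over $0\le t<T$. This also bounds the minimum in (1).

## 4 FedEBA+ as a Perturbed Gradient Step

### 4.1 Aggregation

When $\alpha=0$, the two branches of [1, Algorithm 1] coincide. In round $t$, write $x=x_t$. Each client starts at $x_0^i=x$, and the updates are

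$$x^i_{k+1}=x^i_k-\eta_L\big(\nabla F_i(x^i_k)+\varepsilon^i_k\big),\qquad x_{t+1}=x+\eta\sum_ip_i\,(x^i_K-x),$$

where $\varepsilon_k^i$ is the gradient noise. We consider two choices of $p$.

- *Fixed weights:* $p=w$. The vector is arbitrary, so it may be a prior or a frozen entropy-based vector.
- *Recomputed weights:* $p$ is the probability vector on the sampled set $S_t$ with $p_i\propto w_i\exp(F_i(x_K^i)/\tau)$. Here $\tau>0$ and all $w_i>0$. The pseudocode in [1] uses uniform $w$.

### 4.2 Drift and noise

The average direction of client $i$ splits into a gradient, a drift term and a noise term:

$$d_i:=\frac{x-x_K^i}{s}=\nabla F_i(x)+b_i+n_i,$$

$$b_i=\frac1K\sum_{k<K}\big(\nabla F_i(x_k^i)-\nabla F_i(x)\big),\qquad n_i=\frac1K\sum_{k<K}\varepsilon_k^i.$$

A round is therefore the single step $x_{t+1}=x-\gamma\sum_ip_id_i$.

## 5 Analysis of Convergence

We use the three assumptions of [1]: smoothness, unbiased gradients with bounded variance, and bounded gradient dissimilarity. They are stated in Appendix B.

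### 5.1 Convergence with fixed weights

**Theorem 5.1.** *Let Assumptions 1–3 hold, let the weights be fixed, and suppose that*

$$\eta_L\le\frac1{8LK},\qquad 18(A^2+1)L^2K^2\eta_L^2\le1,\qquad \eta\eta_L\le\frac1{KL}. \tag{2}$$

*Then*

$$\frac1T\sum_{t<T}\mathbb E|\nabla f(x_t)|^2\le\frac{3(f^0-f^*)}{\eta\eta_LKT}+3L\eta\eta_L\sigma_L^2\sum_iw_i^2+9L^2\eta_L^2K(\sigma_L^2+K\sigma_G^2). \tag{3}$$

*In particular, take $\eta_L=1/(\sqrt TKL)$ and $\eta=\sqrt{Km}$, so that (2) reads $T\ge\max\{64,\,18(A^2+1),\,mK\}$. Then*

$$\frac1T\sum_{t<T}\mathbb E|\nabla f(x_t)|^2\le\frac{3L(f^0-f^*)+3m\sum_iw_i^2\sigma_L^2}{\sqrt{mKT}}+\frac{9(\sigma_L^2+K\sigma_G^2)}{KT}. \tag{4}$$

The proof is in Appendix C.

**Remark 5.2 (Strength).** Bound (4) implies (1), whose $O(\cdot)$ suppresses $L$. Rescaling the learning rates by constants, subject to (2), changes only the constants. The second condition in (2) is weaker than the condition $10L^2K^2\eta_L^2(A^2+1)(\chi^2A^2+1)<\frac12$ of [1].

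**Remark 5.3 (The global learning rate).** The statement in [1] prints $\eta\eta_L\le1/L$. Step (a9) of its proof uses $\eta\eta_L\le1/(KL)$, as we do, and the factor $K$ cannot be dropped. To see this, take $m=1$, $F_1(x)=x^2/2$, $x_0=1$, exact gradients, $T=100$, and the learning rates of (4). For $K\ge500$, each round multiplies $x$ by

$$1-\sqrt K\Big(1-\big(1-\tfrac1{10K}\big)^K\Big)\le1-\sqrt K\,(1-e^{-1/10})\le-1.$$

The gradient never shrinks, although the right side of (1) tends to zero as $K\to\infty$.

### 5.2 Convergence with recomputed weights

A rare, large noise value can raise a client's loss so much that this client dominates the aggregate. Averaging then fails to reduce the variance.

**Proposition 5.4.** *Let $m\ge1024$ and $T\ge m^2$. There is an instance with identical client losses that satisfies Assumptions 1–3 with*

$$K=L=\sigma_L=\tau=1,\qquad A=\sigma_G=0,\qquad f^0-f^*=\tfrac12,$$

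*and has the following property. With full participation, weights recomputed from the uniform prior, and the learning rates of (4),*

$$\mathbb E|\nabla f(x_t)|^2\ge m/\sqrt T\qquad\text{for every }t.$$

The construction is in Appendix D. It meets (2) and all step-size conditions of [1]. Since the losses are identical, $f$ does not depend on the weights used to define it. The right side of (1) is $O(\sqrt{m/T})$ for every probability vector $w$, so (1) fails by a factor of order at least $\sqrt m$.

For the positive result, let the sets $S_t$ be nonempty, independent and identically distributed, and independent of the data. Define

$$\Phi_S(z)=\tau\log\sum_{i\in S}w_ie^{z_i/\tau},\qquad f_\tau(x)=\mathbb E_S\,\Phi_S(F(x)).$$

Then

$$\nabla f_\tau(x)=\sum_i\bar p_i(x)\nabla F_i(x),\qquad \bar p(x)=\mathbb E_S\nabla\Phi_S(F(x)).$$

The vector $\bar p(x)$ is the expected entropy-based weight vector at $x$. Under full participation, $\nabla f_\tau$ is exactly the outer-loop gradient of [1, Eq. (7)] with $\alpha=0$.

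**Theorem 5.5.** *Let Assumptions 1–3 hold, let the weights be recomputed, and let $f_\tau$ be bounded below. There are $c,C>0$, depending only on $L,\tau,A,\sigma_L,\sigma_G,m$, such that $s+\gamma\le c$ implies*

$$\frac1T\sum_{t<T}\mathbb E|\nabla f_\tau(x_t)|^2\le C\left(\frac{f_\tau(x_0)-\inf f_\tau}{\gamma T}+s+\gamma\right).$$

*With the learning rates of (4), this is $O(T^{-1/2})$ as $T\to\infty$.*

The proof is in Appendix E.

## 6 Conclusions, Limitations and Future Works

The fixed-weight guarantee for FedEBA+ follows from a drift inequality that bounds itself, followed by one descent step. With recomputed weights, the rate in $T$ survives, but the stated dependence on $m$ does not.

We have not optimized the constant in Theorem 5.5. Our counterexample uses rare, large noise, so a speedup in $m$ may return under stronger tail assumptions. The case $\alpha\ne0$ and the variance comparisons in [1] are separate statements, which we do not address.

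## Appendix A. Analysis Comparison with Existing Works

The table compares Appendix C with the original proof and with the most direct earlier argument known to us, FedNova specialized to local SGD.

| Step | FedEBA+ [1] | FedNova [4] | Appendix C |
|---|---|---|---|
| Drift | Recursion in $k$ with a tuned Young inequality, then a geometric sum | Square, apply Cauchy–Schwarz, sum over $k$, split again, absorb | One linear inequality for a maximum |
| Descent | Bound the inner product and second moment separately, then cancel a trajectory term | The same two estimates and cancellation | Expand one square |
| Weight comparison | Chi-square lemma | Needed only to change the objective | None |

Two choices produce the saving. Working with norms until the drift is absorbed removes the recursion and the double sums. Expanding around $\nabla f(x_t)$ means that no trajectory term has to be carried and cancelled.

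The second-moment calculation in [1] also treats the accumulated noise as orthogonal to the accumulated gradients. This can fail for $K>1$, since later iterates depend on earlier noise. Our proof does not use that orthogonality.

## Appendix B. Assumptions for Convergence Analysis

**Assumption 1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz. Consequently,

$$|F_i(y)-F_i(x)-\langle\nabla F_i(x),y-x\rangle|\le\tfrac L2|y-x|^2.$$

**Assumption 2 (Noise).** Clients draw fresh samples independently. Conditional on the past, each $\varepsilon_k^i$ has mean zero and second moment at most $\sigma_L^2$. In particular, the noise vectors of a round are pairwise orthogonal under $\mathbb E_t$.

**Assumption 3 (Dissimilarity).** There are $A,\sigma_G\ge0$ such that, for every probability vector $r$ and every $x$,

$$\sum_ir_i|\nabla F_i(x)|^2\le(A^2+1)\Big|\sum_ir_i\nabla F_i(x)\Big|^2+\sigma_G^2.$$

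We take one pair of constants for all $r$, since [1] uses the same pair for different weight vectors. This matters only for Theorem 5.5. Theorem 5.1 needs the inequality for $r=w$ alone.

## Appendix C. Convergence Analysis with Fixed Weights

**Lemma C.1 (Drift).** *If $h\le1/8$, then $\|b_i\|^2\le3h^2\big(|\nabla F_i(x)|^2+\nu^2\big)$.*

*Proof.* Let $D=\max_{k\le K}\|x_k^i-x\|$, which is finite by Assumptions 1 and 2. In the identity

$$x-x_k^i=\eta_L\sum_{j<k}\nabla F_i(x_j^i)+\eta_L\sum_{j<k}\varepsilon_j^i,$$

each gradient has norm $\|\nabla F_i(x_j^i)\|\le|\nabla F_i(x)|+LD$. By orthogonality, the noise sum has norm at most $\sqrt K\sigma_L=K\nu$. The triangle inequality gives

$$D\le s\big(|\nabla F_i(x)|+LD+\nu\big).$$

Since $Ls=h\le1/8$, we get $\|b_i\|\le LD\le\frac87h\big(|\nabla F_i(x)|+\nu\big)$. Square this and use $2(8/7)^2<3$. ∎

**Proof of Theorem 5.1.** Put $a=\nabla f(x)$, $b=\sum_iw_ib_i$, $n=\sum_iw_in_i$ and $\lambda=L\gamma\le1$. Then $x_{t+1}=x-\gamma(a+b+n)$.

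Assumption 2 gives $\mathbb E_tn=0$ and $\|n\|^2\le\nu^2\sum_iw_i^2$. Jensen's inequality, Lemma C.1, Assumption 3 and (2) give

$$\|b\|^2\le3h^2\big((A^2+1)|a|^2+\sigma_G^2+\nu^2\big)\le\tfrac16|a|^2+3h^2(\sigma_G^2+\nu^2).$$

Since $f$ is $L$-smooth,

$$
\begin{aligned}
\frac{\mathbb E_tf(x_{t+1})-f(x)}\gamma
&\le-\mathbb E_t\langle a,a+b+n\rangle+\tfrac\lambda2\|a+b+n\|^2\\
&=-\big(1-\tfrac\lambda2\big)|a|^2-(1-\lambda)\,\mathbb E_t\langle a,b\rangle+\tfrac\lambda2\|b+n\|^2\\
&\le-\tfrac12|a|^2+\|b\|^2+\lambda\|n\|^2\\
&\le-\tfrac13|a|^2+3h^2(\sigma_G^2+\nu^2)+\lambda\nu^2\sum_iw_i^2.
\end{aligned}
$$

The third line uses $-2\langle a,b\rangle\le|a|^2+|b|^2$, $|b+n|^2\le2|b|^2+2|n|^2$ and $\lambda\le1$.

Take expectations and average over $t<T$. The left side telescopes to at least $-(f^0-f^*)/(\gamma T)$, which gives (3). Substituting the learning rates gives (4). ∎

## Appendix D. A Counterexample for Recomputed Weights

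**Proof of Proposition 5.4.** Let $R=m\sqrt T$. Let $\xi$ equal each of $\pm R$ with probability $1/(2R^2)$, and $0$ otherwise. Give every client the loss

$$F_i(x)=\tfrac12\mathbb E(x-\xi)^2=\tfrac12(x^2+1)$$

on $\mathbb R$, with stochastic gradient $x-\xi$. Start at $x_0=1$. The parameters are then as stated, with $s=1/\sqrt T$ and $\gamma=\sqrt{m/T}$.

The local models are $(1-s)x+s\xi_i$. Hence

$$x_{t+1}=(1-\gamma)x+\gamma V,\qquad V=\sum_ip_i\xi_i,\qquad p_i\propto\exp\big(s(1-s)x\xi_i+\tfrac12s^2\xi_i^2\big).$$

*The mean of $V$.* For fixed samples,

$$\partial_xV=s(1-s)\Big(\sum_ip_i\xi_i^2-V^2\Big)\ge0.$$

At $x=0$, the mean of $V$ vanishes by symmetry. Thus $x\,\mathbb E_tV\ge0$ for every $x$.

*The second moment of $V$.* Consider the event that exactly one sample $\xi_j$ is nonzero and that $x\xi_j\ge0$. Its probability is at least

$$\frac m{2R^2}(1-R^{-2})^{m-1}\ge\frac m{4R^2}.$$

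On this event, client $j$ has unnormalized weight at least $e^{m^2/2}\ge m$, and every other client has unnormalized weight $1$. So $p_j\ge1/2$ and $|V|\ge R/2$. It follows that $\mathbb E_tV^2\ge m/16$.

Together, these bounds give

$$\mathbb Ex_{t+1}^2\ge(1-2\gamma)\,\mathbb Ex_t^2+\gamma^2m/16.$$

Put $\beta=m/\sqrt T\le1=x_0^2$. The hypotheses give $\gamma\le1/32$ and $\gamma m/32\ge\beta$. By induction, $\mathbb Ex_t^2\ge\beta$ for all $t$. Since $\nabla f(x)=x$, this is the claim. ∎

## Appendix E. Convergence Analysis with Recomputed Weights

Throughout, $C$ denotes a constant that depends only on $L,\tau,A,\sigma_L,\sigma_G,m$ and may change between occurrences. We take $c\le1/(8L)$, so Lemma C.1 applies. As in [9], we define local trajectories for unsampled clients too, and give them weight zero.

The gradient $\pi=\nabla\Phi_S$ is a probability vector, and

$$0\preceq\nabla^2\Phi_S=(\operatorname{diag}\pi-\pi\pi^\top)/\tau\preceq I/\tau.$$

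Thus $\Phi_S$ is convex and $1$-Lipschitz, and its gradient is $1/\tau$-Lipschitz.

Our potential is the Moreau envelope

$$M(x)=\min_y\big\{f_\tau(y)+L|y-x|^2\big\}.$$

The minimum exists because $f_\tau$ is continuous and bounded below. Also $\inf f_\tau\le M\le f_\tau$. For the current model $x$, choose a minimizer $\hat x$, and put $u=x-\hat x$ and $\Gamma=1+|u|$. Minimality gives

$$\nabla f_\tau(\hat x)=2Lu,\qquad f_\tau(x)-f_\tau(\hat x)\ge L|u|^2. \tag{5}$$

**Lemma E.1.** *We have $\max_i|\nabla F_i(x)|\le C\Gamma$ and $|\nabla f_\tau(x)|\le C|u|$.*

*Proof.* Let $G=\max_i|\nabla F_i(\hat x)|$ be attained at $j$, and let $\theta=1/(4(A^2+1))$. Apply Assumption 3 at $\hat x$ with $r=(1-\theta)\bar p(\hat x)+\theta e_j$, where $e_j$ is the $j$th unit vector. By (5),

$$\theta G^2\le(A^2+1)(2L|u|+\theta G)^2+\sigma_G^2\le8(A^2+1)L^2|u|^2+\tfrac\theta2G^2+\sigma_G^2.$$

Hence $G\le C\Gamma$. By smoothness, all client gradients are at most $C\Gamma$ on the segment from $\hat x$ to $x$. This proves the first claim, and also the second when $|u|\ge1$.

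If $|u|\le1$, the same bound gives $|F(x)-F(\hat x)|\le C|u|$, and so $|\bar p(x)-\bar p(\hat x)|\le C|u|$. Therefore

$$|\nabla f_\tau(x)-\nabla f_\tau(\hat x)|\le L|u|+G\sum_i|\bar p_i(x)-\bar p_i(\hat x)|\le C|u|.$$

The second claim now follows from (5). ∎

**Proof of Theorem 5.5.** Write $S=S_t$ and $z_i=F_i(x_K^i)$. The weights are $p=\nabla\Phi_S(z)$, and the step is $x_{t+1}=x-\gamma v$ with $v=\sum_ip_id_i$. Assumption 2 and Lemmas C.1 and E.1 give

$$\|b_i\|\le Cs\Gamma,\qquad\|n_i\|\le\sigma_L,\qquad\|d_i\|\le C\Gamma,\qquad\|v\|\le\sum_i\|d_i\|\le C\Gamma.$$

Put $\delta=|z-F(x)|$. Since $x_K^i=x-sd_i$, smoothness yields

$$\mathbb E_t\delta\le\sum_i\Big(s|\nabla F_i(x)|\,\|d_i\|+\tfrac L2s^2\|d_i\|^2\Big)\le Cs\Gamma^2. \tag{6}$$

*The gradient part of $v$.* Since $\Phi_S$ is convex and $1$-Lipschitz, and $|p|\le1$,

$$
\begin{aligned}
\Phi_S(F(\hat x))&\ge\Phi_S(z)+\langle p,F(\hat x)-z\rangle\\
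&\ge\Phi_S(F(x))+\langle p,F(\hat x)-F(x)\rangle-2\delta\\
&\ge\Phi_S(F(x))-\Big\langle u,\sum_ip_i\nabla F_i(x)\Big\rangle-\tfrac L2|u|^2-2\delta.
\end{aligned}
$$

The last line uses Assumption 1. Taking expectations and applying (5) and (6), we get

$$\mathbb E_t\Big\langle u,\sum_ip_i\nabla F_i(x)\Big\rangle\ge\tfrac L2|u|^2-Cs\Gamma^2. \tag{7}$$

*The drift and noise parts of $v$.* Let $q=\nabla\Phi_S(F(x))$. Given the past, $q$ is independent of this round's noise, so $\mathbb E_t[q_in_i]=0$. Moreover, $|p-q|^2\le2|p-q|\le2\delta/\tau$. By Cauchy–Schwarz and (6),

$$\Big|\mathbb E_t\sum_ip_i(b_i+n_i)\Big|\le\sum_i\big(\|b_i\|+\|p_i-q_i\|\,\|n_i\|\big)\le C\sqrt s\,\Gamma. \tag{8}$$

Combining (7) and (8) with Young's inequality gives

$$\mathbb E_t\langle u,v\rangle\ge\tfrac L4|u|^2-Cs\Gamma^2.$$

*Descent.* Using $\hat x$ as a candidate in the definition of $M(x_{t+1})$, we obtain

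$$
\begin{aligned}
\mathbb E_tM(x_{t+1})&\le f_\tau(\hat x)+L\|u-\gamma v\|^2\\
&=M(x)-2L\gamma\,\mathbb E_t\langle u,v\rangle+L\gamma^2\|v\|^2\\
&\le M(x)-\tfrac12L^2\gamma|u|^2+C\gamma(s+\gamma)(1+|u|^2).
\end{aligned}
$$

Choose $c$ so that the last constant satisfies $Cc\le L^2/4$. Lemma E.1 then gives

$$\mathbb E_tM(x_{t+1})\le M(x_t)-\frac\gamma C|\nabla f_\tau(x_t)|^2+C\gamma(s+\gamma).$$

Take expectations and sum over $t<T$. The bounds $M(x_0)\le f_\tau(x_0)$ and $M(x_T)\ge\inf f_\tau$ complete the proof. ∎
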